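# Sums of Independent Two-Valued Integer Random Variables Are Hard to Learn, Assuming LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S=a_1B_1+\cdots+a_nB_n$, where the $B_i$ are independent Bernoulli variables with unknown biases and the $a_i$ are unknown integers in $\{0,\dots,k-1\}$. Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan showed that $S$ can be learned in time $\mathrm{poly}(k,1/\epsilon)$. Since each summand takes only two values, $O(n\log(nk))$ samples suffice for constant accuracy. Can the running time also be reduced to $\mathrm{poly}(n,\log k)$?

We show that it cannot, unless Learning Parity with Noise (LPN) at constant noise rate is solvable in polynomial time. The lower bound holds for total variation error $1/100$ and success probability $9/10$, and the learner may output an arbitrary sampling circuit.

The difficulty is that a reduction cannot check such a circuit, and a constant fraction of its outputs may be adversarial. Our main tool is a structural theorem: after a hidden random projection, any rule for producing a new vector from a list of random vectors looks like a mixture of fixed linear combinations and fresh randomness. We use it to turn a learner into a procedure that more than doubles a set of LPN samples while leaving the noise rate almost unchanged.

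## 1 Introduction

We consider the running time of distribution learning. An algorithm receives independent samples of an unknown random variable $S$ and must describe a random variable close to $S$ in total variation distance. We allow the description to be a *sampler*, that is, any Boolean circuit that turns uniform random bits into a draw from the hypothesis. A lower bound in this model applies to every hypothesis representation that can be sampled efficiently.

### 1.1 Sums of two-valued integer random variables.

A *$k$-SIIRV* is a sum of $n$ independent random variables supported on $\{0,\dots,k-1\}$. Daskalakis et al. [DDO+13] learn $k$-SIIRVs with $\mathrm{poly}(k/\epsilon)$ samples and time. Polynomial dependence on $k$ is necessary because a single summand has $k-1$ free parameters. That obstruction disappears when each summand takes only a few values, which need not be consecutive. This is the first generalization discussed in [DDO+13, Section 1.3].

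We study its simplest case. An *$(n,k)$-coin sum* is a random variable $a_1B_1+\cdots+a_nB_n$, where $a_i\in\{0,\dots,k-1\}$ and the $B_i$ are independent Bernoulli variables. An algorithm *learns* this class if, given $n$, $k$ and samples from any member $S$, with probability at least $9/10$ it outputs a sampler within total variation distance $1/100$ of $S$.

The lower bound recorded in [DDO+13] for this class is $\Omega(n)$ samples, due to [DDS12]. No sample bound can rule out a polynomial-time learner. Rounding the biases gives a cover of size $k^n\cdot O(n)^n$, so hypothesis selection [DL01] learns the class from $O(n\log(nk))$ samples.

**The main lower bound.** In the LPN problem one must find $s\in\mathbb F_2^d$ from samples $(x,\langle x,s\rangle+e)$, where $x$ is uniform and $e$ is an independent Bernoulli$(\eta)$ bit. The *LPN assumption* says that for some rational constant $\eta\in(0,1/2)$, no randomized polynomial-time algorithm does this with probability $2/3$ for every $s$.

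**Theorem 1.1.** *[Main Lower Bound] Under the LPN assumption, $(n,4^n)$-coin sums cannot be learned in time $\mathrm{poly}(n)$.*

*More precisely, suppose they can be learned within a nondecreasing time bound $t(n)=2^{o(n^{1/16})}$. Then for every rational constant $\eta\in(0,1/2)$, LPN in dimension $d$ can be solved in time $\mathrm{poly}(d,t(O(d^{16})))$.*

For $k=\mathrm{poly}(n)$, the algorithm of [DDO+13] learns coin sums in time $\mathrm{poly}(n)$. Padding shows how far this range of $k$ could be extended.

**Corollary 1.2.** *Under the LPN assumption, for every $\gamma>0$ there is no $\mathrm{poly}(n)$-time learner for $k=\lceil 2^{n^\gamma}\rceil$. If LPN at some constant noise rate cannot be solved in time $2^{O(d^\beta)}$ for some $\beta>0$, then there is none for $k=\lceil 2^{(\log_2 n)^C}\rceil$, where $C$ depends only on $\beta$.*

The method also applies to the noisy parity distribution itself.

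**Theorem 1.3.** *Under the LPN assumption, no algorithm running in time $\mathrm{poly}(D/\epsilon)$ has the following guarantee. Given $\epsilon$ and LPN samples with an unknown secret in $\mathbb F_2^D$ and an unknown noise rate in $[0,1/2]$, with probability at least $1-\epsilon$ it outputs a sampler within distance $\epsilon$ of their distribution.*

### 1.2 Prior work and our techniques.

Diakonikolas, Kane and Stewart [DKS16] improved the bounds of [DDO+13] to $\tilde O(k/\epsilon^2)$ samples and $\tilde O(k^3/\epsilon^2)$ time. De, Long and Servedio [DLS18] studied sums in which the union of the supports has constant size. The lower bounds in these works are information-theoretic.

The closest computational results are those of Kearns et al. [KMR+94]. They showed that noisy parity distributions are hard to learn under LPN when the hypothesis must *evaluate* probabilities: an evaluator reveals the likely label of any chosen $x$. For learners that only have to *sample*, they proved hardness for a different class, which contains the graphs of pseudorandom functions. The same division appears in work on quantum circuits [HIN+23]. To our knowledge, hardness with sampler hypotheses was not known under the LPN assumption for either coin sums or noisy parities.

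A sampler only provides more random examples, and an LPN algorithm already has as many as it wants. Our reduction gains by using the learner repeatedly. Suppose we could turn $M$ samples into $2.1M$ samples at almost the same noise rate. This is *sample amplification* in the sense of [AGSV20], with a small change of rate allowed. We could then keep $M$ samples whose last coordinate is zero and repeat, eliminating one coordinate per round.

Coordinates are also eliminated in [BKW03], and samples are amplified in [Lyu05]. Both do so by adding samples together, which rapidly increases the noise.

A learner does not directly give an amplifier. The next round needs samples whose *joint* distribution is nearly correct. The learner's sampler might instead draw one percent of its outputs from a hidden subspace, and the learner has no obligations on such an input. Our main technical result controls this behavior.

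**Theorem 1.4.** *[Main Structural Result] Let $1\le m\le d$, let $D=100d$, and let $N\ge1$. Let $A$ be uniform in $\mathbb F_2^{N\times D}$, and let the row vector $z\in\mathbb F_2^D$ and the bit $b$ have any joint distribution with $A$. Let $R$ be an independent uniform $D\times m$ matrix of rank $m$.*

*There are a set $\mathcal A\subseteq\mathbb F_2^N$ of size at most $2^{41d}$ and a random variable $\alpha\in\mathcal A\cup\{*\}$, determined by $(A,z)$, such that:*

1. *$z=\alpha A$ whenever $\alpha\ne *$;*
2. *$(AR,zR,b)$ is $O(2^{-d})$-close to $(X,x,b)$. Here $X$ is uniform and independent of $(\alpha,b)$. If $\alpha\neq *$ then $x=\alpha X$, and otherwise $x$ is uniform and independent of everything else.*

The error does not depend on $N$. This matters because a learner in dimension $D$ may ask for far more than $D$ samples.

**The idea behind Theorem 1.1.** We show the learner a random lift of a small batch of samples, draw one output, and project it back. By Theorem 1.4, the result is in effect either a fresh vector or a combination of the batch chosen without seeing its vectors. We can detect and exclude combinations of at most two vectors. The remaining combinations form a sparse random matrix with relatively few rows, so they are linearly independent with high probability. Hence *all* the new vectors, including the adversarial ones, are jointly close to uniform.

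The labels need separate treatment, since the learner could add constant noise in each round. We hide the real label among many decoy labels whose secrets we know. We then reweight the learner's outputs to correct the decoys' noise rates. By symmetry this also corrects the real one.

Several ingredients are familiar. Random linear maps are used to remove adversarial structure from noise in [FGKP09]. Theorem 1.4 is related to agreement testing on subspaces [RS97], and its proof uses the Fourier method of linearity testing [BCH+96]. The rank calculation follows the first-moment approach of [Cal97]. The reweighting is the multiplicative weights method [LW94].

### 1.3 Discussion: Can the lower bound be strengthened?

Some assumption is needed at present, since exhaustive hypothesis selection runs in polynomial space. Under subexponential hardness of LPN, Theorem 1.1 gives a time lower bound of $\exp((\log k)^{\Omega(1)})$. We do not obtain $k^{\Omega(1)}$.

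Our hard instances use biased coins, and we do not know whether the same result holds for fair coins. Theorem 1.3 requires the learner to handle an interval of noise rates. It does not cover a learner designed for a single rate.

## 2 Definitions and Basic Tools

### 2.1 Definitions

Write $\mathbb F=\mathbb F_2$. Examples are row vectors and secrets are column vectors. We write $\mathrm{LPN}(s,\eta)$ for the law of $(x,xs+e)$, and "close" always refers to total variation distance. Throughout,
$$D=100d,\qquad J=[0.49,\,0.5],$$
and asymptotic notation refers to $d\to\infty$. We describe algorithms using real numbers. Rounding to polynomially many bits changes the relevant probabilities by exponentially small amounts.

The following notion links learners to amplifiers.

**Definition 2.1.** Consider a randomized algorithm that maps $N$ labelled examples $(A,y)\in\mathbb F^{N\times D}\times\mathbb F^N$ to one labelled example $(z,y_0)$. To *run it at rate $\eta$*, draw $A$ and $s$ uniformly, draw $f\sim\mathrm{Ber}(\eta)^N$, all independently, and set $y=As+f$. Let $\Phi(\eta)=\Pr[y_0\ne zs]$. The algorithm is a *forger* if:

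- **(F1)** On every input, $z\ne aA$ for all $a\in\mathbb F^N$ of Hamming weight at most $2$.
- **(F2)** At every rate $\eta\in J$, and for every choice of sets $\mathcal Z(A,f)\subseteq\mathbb F^D$ of size at most $2^{D/2}$, we have $\Pr[z\in\mathcal Z(A,f)]\le1/9$.
- **(F3)** For $\eta$ uniform in $J$, we have $\mathbf E|\Phi(\eta)-\eta|\le d^{-6}$.

### 2.2 Basic results from probability

**Fact 2.2.** *A list of $\ell$ independent uniform vectors in $\mathbb F^D$ is linearly dependent with probability at most $2^{\ell-D}$. If $A$ is uniform and $Q$ is a fixed $D\times\ell$ matrix of rank $\ell$, then $AQ$ is uniform. Moreover, $\Pr[aA=0\mid AQ]\le2^{\ell-D}$ for every $a\neq0$.*

For $h:\mathbb F^N\to\mathbb R$, put $\hat h(a)=\mathbf E_c[h(c)(-1)^{ac}]$. We use Parseval's identity and
$$\sum_a\hat h(a)^4=\mathop{\mathbf E}_{c_1,c_2,c_3}\big[h(c_1)h(c_2)h(c_3)h(c_1+c_2+c_3)\big].\tag{1}$$

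We also use Hoeffding's lemma: $\ln\mathbf E e^{\lambda V}\le\lambda\mathbf EV+\lambda^2/8$ for a $[0,1]$-valued $V$ and real $\lambda$. It implies that the average $\theta$ of $\ell$ independent uniform signs satisfies $\Pr[\sqrt\ell\,|\theta|\ge v]\le2e^{-v^2/2}$.

## 3 A useful special case: no combination of the rows predicts $z$

We first treat the part of the probability space on which every equality $z=aA$ is unlikely. There, $zR$ is nearly uniform even given $AR$. Set $\tau=2^{-40d}$.

**Lemma 3.1.** *Let $A,z,R$ be as in Theorem 1.4, and let $\mathcal E$ be an event such that $R$ is independent of $(A,z,\mathbf 1_{\mathcal E})$. Suppose that*
$$\Pr[\mathcal E\text{ and }z=aA]\le\tau\qquad\text{for all }a\in\mathbb F^N.$$
*Then for every nonzero $u\in\mathbb F^m$ and every $g:\mathbb F^{N\times m}\to[-1,1]$,*
$$\big|\mathbf E[\mathbf 1_{\mathcal E}\,g(AR)(-1)^{zRu}]\big|=O(2^{-2d}).$$

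*Proof.* The law of $R$ is invariant under right multiplication by invertible matrices, so we may assume that $u$ is the first basis vector. At a cost of $O(2^{m-D})$, we may also take $R$ uniform among all $D\times m$ matrices. Write $R=(r,Q)$, where $r$ is the first column, and put $W=AQ$.

Let $\rho=2^{-4d}$. For each value of $W$, define $g_W(c)=g(c,W)$ and
$$\Lambda(W)=\{a:|\hat g_W(a)|\ge\rho\},\qquad h_W(c)=g_W(c)-\sum_{a\in\Lambda(W)}\hat g_W(a)(-1)^{ac}.$$
Parseval's identity gives
$$|\Lambda(W)|\le\rho^{-2},\qquad\sum_{a\in\Lambda(W)}|\hat g_W(a)|\le\rho^{-1},\qquad|h_W|\le2\rho^{-1},\qquad\sum_a\hat h_W(a)^4\le\rho^2 .$$
Since $\mathbf E_r(-1)^{aAr+zr}=\mathbf 1[z=aA]$, the quantity to be bounded is at most
$$\mathbf E\big|\mathbf E_r[h_W(Ar)(-1)^{zr}]\big|+\rho^{-1}q,\tag{2}$$
where $q=\Pr[\mathcal E\text{ and }z=aA\text{ for some }a\in\Lambda(W)]$.

**The small coefficients.** The inner expectation in (2) is one Fourier coefficient of $r\mapsto h_W(Ar)$. By (1), whatever $z$ is, its fourth power is at most
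$$\mathop{\mathbf E}_{r_1,r_2,r_3}\big[h_W(Ar_1)h_W(Ar_2)h_W(Ar_3)h_W(Ar_1+Ar_2+Ar_3)\big].$$
If the columns of $(Q,r_1,r_2,r_3)$ are linearly independent, then $W,Ar_1,Ar_2,Ar_3$ are independent and uniform. Averaging over $A$ and $Q$ and using (1) again bounds the expected fourth power by
$$\rho^2+(2/\rho)^42^{m+2-D}=O(2^{-8d}).$$
So the first term of (2) is $O(2^{-2d})$.

**The large coefficients.** Let $Q'$ be an independent copy of $Q$, and put $W'=AQ'$. Conditioning on $(A,z,\mathbf 1_{\mathcal E})$ and applying Cauchy–Schwarz gives
$$q^2\le\Pr\big[\mathcal E\text{ and }z=aA=a'A\text{ for some }a\in\Lambda(W),\ a'\in\Lambda(W')\big].$$
Let $w(a)$ be the probability that $a\in\Lambda(W^*)$ for a uniform matrix $W^*$. Then $\sum_aw(a)\le\rho^{-2}$. Call $a$ *popular* if $w(a)\ge\sqrt\tau$. The event above is covered by four cases.

- The columns of $(Q,Q')$ are dependent. This has probability at most $2^{2m-D}$.
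- The columns are independent and $a\ne a'$. Condition on $Q,Q',W,W'$ and apply Fact 2.2 to each difference $a-a'$. The probability is at most $\rho^{-4}2^{2m-D}$.
- The columns are independent and $a=a'$ is unpopular. Now $W$ and $W'$ are independent and uniform. The probability is at most $\sum_{a\text{ unpopular}}w(a)^2\le\sqrt\tau\rho^{-2}$.
- The vector $a$ is popular. There are at most $\rho^{-2}/\sqrt\tau$ such vectors, so by hypothesis the probability is at most $\sqrt\tau\rho^{-2}$.

Thus $q^2=O(2^{-12d})$, and the second term of (2) is also $O(2^{-2d})$. □

## 4 Proof of Main Structural Result

We separate out the combinations that predict $z$ well. There are so few of them that knowing which one occurred reveals almost nothing about $AR$. Lemma 3.1 handles what remains.

*Proof of Theorem 1.4.* Let $\mathcal A=\{a:\Pr[z=aA]\ge\tau\}$. For distinct $a,a'$, the events $z=aA$ and $z=a'A$ intersect with probability at most $2^{-D}$. If $\mathcal A$ contained $2/\tau$ elements, the union of their events would have probability at least $2-2\tau^{-2}2^{-D}>1$. Hence $|\mathcal A|<2/\tau\le2^{41d}$.

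Let $\alpha$ be the lexicographically first $a\in\mathcal A$ with $z=aA$, or $*$ if there is none. This gives part (1).

**The case $\alpha=*$.** Fix a bit $b_0$, and let $\mathcal E=\{\alpha=*,\ b=b_0\}$. This event satisfies the hypothesis of Lemma 3.1. By Fourier inversion on $\mathbb F^m$,
$$\mathbf E\sum_{x}\Big|\Pr[\mathcal E,\ zR=x\mid AR]-2^{-m}\Pr[\mathcal E\mid AR]\Big|\le\sum_{u\ne0}\mathbf E\Big|\mathbf E[\mathbf 1_{\mathcal E}(-1)^{zRu}\mid AR]\Big|.$$
Each term on the right is $O(2^{-2d})$, by Lemma 3.1 with $g$ the sign of the conditional expectation. So replacing $zR$ by a fresh uniform vector whenever $\alpha=*$ changes the law of $(AR,zR,\alpha,b)$ by $O(2^{-d})$. When $\alpha\ne*$, we already have $zR=\alpha(AR)$.

**Independence of $(\alpha,b)$.** It remains to compare $(AR,\alpha,b)$ with $(X,\alpha,b)$. Let $|g|\le1$, and let $R'$ be an independent copy of $R$. The column spaces of $R$ and $R'$ intersect nontrivially with probability at most $2^{2m-D}$. Otherwise $AR$ and $AR'$ are independent. Each of them is uniform for every value of $R$ and $R'$, so
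$$\mathbf{Var}_A\big(\mathbf E_R\,g(AR)\big)\le2^{2m-D}.$$
If $\mathcal E$ is the event that $(\alpha,b)$ takes a given value, Cauchy–Schwarz gives
$$\big|\mathbf E[\mathbf 1_{\mathcal E}\,g(AR)]-\Pr[\mathcal E]\,\mathbf Eg(X)\big|\le2^{m-D/2}.$$
Maximize over $g$ and sum over the at most $2(|\mathcal A|+1)$ values of $(\alpha,b)$. The distance is $O(2^{41d+d-50d})=O(2^{-d})$, which proves part (2). □

## 5 Hardness of Learning Coin Sums

We first show that a forger amplifies samples and therefore solves LPN. We then build a forger from a learner.

### 5.1 Amplifying a sample.

Fix a forger that uses $N=2^{o(d)}$ examples, and set $M=10(dN)^{10}$. The procedure `Amplify` receives $M$ labelled examples in $\mathbb F^m\times\mathbb F$, where $m\le d$. It makes $2.1M$ independent *calls*, each as follows.

1. Choose distinct indices $i_1,\dots,i_N\in[M]$ uniformly. Let $X$ be the matrix of these examples and $y$ their labels.
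2. Choose a uniform $D\times m$ matrix $R$ of rank $m$, a uniform solution $A$ of $AR=X$, and a uniform $s'\in\mathbb F^D$.
3. Run the forger on $(A,y+As')$ to get $(z,y_0)$. Output $(zR,\ y_0+zs')$.

**Lemma 5.1.** *Let $s\in\mathbb F^m$ and $\eta\in J$. On $M$ samples from $\mathrm{LPN}(s,\eta)$, the output of* `Amplify` *is $O(d^{-2})$-close to a mixture of product laws $\mathrm{LPN}(s,\eta')^{2.1M}$ with $|\eta'-\Phi(\eta)|\le d^{-2}$.*

*Proof.* Let $e\in\mathbb F^M$ be the input noise, and let $f=(e_{i_1},\dots,e_{i_N})$ be the noise in a call.

**Idealizing the calls.** The forger receives labels $A\tilde s+f$, where $\tilde s=Rs+s'$. The noise bit of the call's output is $b=y_0+z\tilde s$. For fixed $e$ and fixed indices, $X$ is uniform. Hence $A$, $\tilde s$ and $R$ are independent, and $A$ and $\tilde s$ are uniform. So $R$ is independent of $(A,z,b)$, whose law depends only on $f$.

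Theorem 1.4 supplies a set $\mathcal A_f$ and a law $\mu_f$ for $(\alpha,b)$. An *ideal call* chooses indices as before and draws $(\alpha,b)\sim\mu_f$. It outputs $(x,xs+b)$, where $x=\alpha X$ if $\alpha\ne*$ and $x$ is a fresh uniform vector otherwise.

Averaged over $X$, the distance between the conditional output laws of a real call and an ideal call is $O(2^{-d})$. Given the whole input, calls are independent. Replacing all of them by ideal calls therefore costs $O(M2^{-d})=O(d^{-2})$.

**The noise bits.** By Chebyshev's inequality, the fraction of ones in $e$ is within $M^{-1/3}$ of $\eta$, except with probability $M^{-1/3}$. Fix such an $e$. The law of $f$ is then within
$$N^2/M+NM^{-1/3}\le d^{-2}$$
of $\mathrm{Ber}(\eta)^N$. The triples (indices, $\alpha$, $b$) of the ideal calls are i.i.d., and they are independent of the $M$ input vectors. In particular, the output noise bits are i.i.d. with a rate $\eta'$ satisfying $|\eta'-\Phi(\eta)|\le d^{-2}$.

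Applying (F2) to the sets $\{aA:a\in\mathcal A_f\}$ also gives
$$p:=\Pr[\alpha\ne*]\le1/9+d^{-2}.$$

**The example vectors.** To each call with $\alpha\ne*$, associate the vector in $\mathbb F^M$ obtained by summing the unit vectors at the positions $i_h$ with $\alpha_h=1$. By (F1), there are at least three terms. If the associated vectors are linearly independent, then given all the triples, the $2.1M$ output vectors are independent and uniform. So it suffices to show that a linear dependence has probability $O(M^{-1/2})$.

Let $I_0,I_1\subseteq[M]$ be the positions where $e$ is $0$ and $1$. Their sizes $M_0,M_1$ are both at least $(0.49-o(1))M$. Given $f$ and $\alpha$, the indices are uniform subject to being distinct and satisfying $i_h\in I_{f_h}$. This law is pointwise at most $\kappa=1+O(N^2/M)$ times the law in which each $i_h$ is drawn independently from $I_{f_h}$.

Assign an independent uniform sign to each position in $[M]$. Let $\theta_0,\theta_1$ be the averages of the signs on $I_0,I_1$, and put $\theta=\max(|\theta_0|,|\theta_1|)$. With independent indices, a product of the signs at three or more indices has mean at most $\theta^3$ in absolute value. Now fix $\ell\geq1$ calls. By Fourier inversion on $\mathbb F^M$, the probability that all have $\alpha\ne*$ and their associated vectors sum to zero is at most $\mathbf E[(\kappa p\theta^3)^\ell]$.

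Summing over nonempty sets of calls bounds the probability of a dependence by
$$\mathbf E\big[(1+\kappa p\theta^3)^{2.1M}-1\big]\le\sum_{i=0}^1\mathbf E\big[\exp(0.48M_i|\theta_i|^3)-1\big],$$
where we used $2.1/(9\cdot0.49)<0.48$. Put $Y_i=\sqrt{M_i}\,|\theta_i|$. Since $|\theta_i|\le1$ and $e^v-1\le ve^v$, the $i$th term is at most
$$M_i^{-1/2}\,\mathbf E\big[Y_i^3e^{0.48Y_i^2}\big].$$
This is $O(M^{-1/2})$, because $\Pr[Y_i\ge v]\le2e^{-v^2/2}$. □

### 5.2 Recovering the secret.

**Lemma 5.2.** *A forger running in time $t^*=2^{o(d)}$ yields an algorithm that solves LPN in dimension $d$, at any rational constant rate $\eta_0\in(0,1/2)$, in time $\mathrm{poly}(d,t^*)$.*

*Proof.* Draw $M$ samples and flip labels at random to raise the rate to $\eta_*=\max(\eta_0,0.495)$. For $m=d,d-1,\dots,2$, perform the following round.

1. Draw one number $\xi$ uniformly from $[0,d^{-2}]$, and flip each label independently with probability $\xi$.
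2. Run `Amplify`.
3. Keep the first $M$ examples whose last coordinate is zero, and delete that coordinate. Fail if there are fewer than $M$.

We claim that after $r$ rounds the sample is $O(rd^{-2})$-close to a mixture of laws $\mathrm{LPN}((s_1,\dots,s_{d-r}),\eta)^M$ with $|\eta-\eta_*|\le3rd^{-2}$.

For the inductive step, consider one component of the mixture. Step 1 makes its rate uniform on $[\eta,\eta+d^{-2}(1-2\eta)]$. For large $d$, this interval lies in $J$ and has length $\Omega(d^{-2})$. By (F3) and Markov's inequality, the rates in $J$ that $\Phi$ moves by more than $d^{-2}$ have measure at most $d^{-4}$. We land on one with probability $O(d^{-2})$.

Otherwise, by Lemma 5.1, steps 1 and 2 together move the rate by at most $3d^{-2}$, at a cost of $O(d^{-2})$ in distance. Step 3 fails with probability $O(1/M)$. When it succeeds, it leaves independent LPN samples of one dimension less. This proves the claim.

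In dimension one, the majority label among examples with $x=1$ therefore equals $s_1$ with probability $1-o(1)$. Repeat the whole procedure $d$ times and take a majority vote. Doing this with each coordinate placed first recovers $s$. □

### 5.3 From a learner to a forger.

Set
$$K=d^{15},\qquad T=K^3,\qquad n=D+K(D+1).$$
Given secrets $s_1,\dots,s_K\in\mathbb F^D$ and rates $\eta_1,\dots,\eta_K$, let $P$ be the law of $(x,y_1,\dots,y_K)$. Here $x$ is uniform and $y_j=xs_j+e_j$, with independent $e_j\sim\mathrm{Ber}(\eta_j)$.

**Lemma 5.3.** *There are polynomial-time maps $\mathrm{enc}$ (randomized) and $\mathrm{dec}$, not depending on the secrets or rates, with the following property. For each such $P$ there is an $(n,4^n)$-coin sum $S$ such that $\mathrm{dec}(S)\sim P$, and $\mathrm{enc}(P)$ is $KD2^{-D}$-close to $S$.*

*Proof.* Let $U_1,\dots,U_K$ be independent and uniform on $\{0,\dots,2^D-1\}$, each written in binary with $D$ fair coins. Using integer arithmetic, put
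$$S=\sum_{h=1}^D2^{h-1}x_h+2^D\sum_{j=1}^K2^{(D+2)(j-1)}V_j,\qquad V_j=\sum_{h=1}^Ds_{j,h}x_h+e_j+2U_j .$$
This is a weighted sum of $n$ independent coins. Each $V_j$ is less than $2^{D+2}$, so the fields do not overlap and all weights are less than $4^n$.

The map $\mathrm{dec}$ reads $x$ and the parities of the $V_j$. The map $\mathrm{enc}$ uses the same formula for $S$, with $y_j+2U_j$ in place of $V_j$. Given $x$ and the $e_j$, the two constructions differ by shifting each $U_j$ by an integer between $0$ and $D$. This gives the distance bound. □

**Lemma 5.4.** *A learner as in Theorem 1.1 yields, for large $d$, a forger running in time $\mathrm{poly}(d,t(n))=2^{o(d)}$.*

*Proof.* The forger takes $N=T\cdot t(n)$ labelled examples and proceeds as follows.

1. Choose $j^*\in[K]$ uniformly, and put the given labels in position $j^*$. For each $j\ne j^*$, choose $s_j\in\mathbb F^D$ and $\eta_j\in J$ uniformly. Use them to give every example an independent noisy label in position $j$.
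2. Encode the examples and split them into $T$ equal groups. Run the learner on each group for at most $t(n)$ steps, draw once from its sampler, and decode. Use the integer $0$ if no valid sampler is returned. This gives candidates $(z^i,y^i)\in\mathbb F^D\times\mathbb F^K$ for $i\in[T]$.
3. If some $z^i$ is a sum of at most two input vectors, replace it by the lexicographically first vector that is not.
4. Let $e_{ij}\in\{0,1\}$ indicate that $y^i_j\ne z^is_j$. Start with the uniform distribution $\omega^1$ on $[T]$, and define
$$v_j=\sum_i\omega^j_ie_{ij}-\eta_j,\qquad\omega^{j+1}_i\propto\omega^j_i\exp(-v_je_{ij}/d).$$
5. Draw $i\sim\omega^{j^*}$ and output $(z^i,y^i_{j^*})$.

Computing $\omega^{j^*}$ uses only positions $j<j^*$, whose secrets and rates are known. For the analysis, let $s_{j^*}$ and $\eta_{j^*}$ be the real secret and rate, and continue the recursion through $j=K$. Step 3 ensures (F1).

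**Coupling with fresh samples.** Fix $j^*$ and all secrets and rates. Given the input and random choices of the $i$th run of the learner, couple its decoded draw optimally with a sample from $P$. Do this independently for each $i$. The resulting *fresh samples* are i.i.d. from $P$ and independent of the forger's input.

By Lemma 5.3, before step 3 each candidate equals its fresh sample with probability at least $0.9\cdot0.99-o(1)$. These events are independent. The probability that step 3 alters any matching candidate is at most $T(N+1)^22^{-D}$. Thus the set $\Gamma$ of candidates that still match satisfies
$$|\Gamma|\ge0.89\,T\tag{3}$$
except with probability $O(1/T)$.

Let $Z$ be the $T\times K$ matrix whose $(i,j)$ entry is the $j$th noise bit of the $i$th fresh sample, minus $\eta_j$. The diagonal entries of $Z^{\mathsf T}Z/T$ are at most $1$. The squares of its other entries have expected sum at most $K^2/T$. So except with probability $K^2/T$, its operator norm is at most $2$.

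Call an outcome *typical* if this norm bound and (3) both hold. This has probability $1-O(d^{-15})$. For a typical outcome, the deviations $\beta_j=|\Gamma|^{-1}\sum_{i\in\Gamma}e_{ij}-\eta_j$ satisfy
$$\sum_j\beta_j^2=\frac{\|Z^{\mathsf T}\mathbf 1_\Gamma\|^2}{|\Gamma|^2}\le\frac{2T}{|\Gamma|}\le4.\tag{4}$$

**The reweighting.** Fix a typical outcome. Let $\Psi_j=\mathrm{KL}(\mathrm{Unif}(\Gamma)\,\|\,\omega^j)$, so that $\Psi_1\le\ln(1/0.89)$. Hoeffding's lemma gives
$$\Psi_{j+1}-\Psi_j=\frac{v_j(\eta_j+\beta_j)}d+\ln\sum_i\omega^j_ie^{-v_je_{ij}/d}\le\frac{v_j\beta_j-v_j^2}{d}+\frac{v_j^2}{8d^2}\le\frac{\beta_j^2-v_j^2/2}{d}.$$
Sum this inequality, using (4) and $\Psi_j\ge-\ln\omega^j(\Gamma)\ge0$. We obtain
$$\omega^j(\Gamma)\ge0.89\,e^{-4/d}\quad\text{for all }j,\qquad\sum_{j=1}^Kv_j^2\le2d.\tag{5}$$

**Establishing (F2).** By (5), the output vector belongs to one of the fresh samples with probability at least $0.89-o(1)$. Those $T$ vectors are uniform and independent of $(A,f)$. Hence
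$$\Pr[z\in\mathcal Z(A,f)]\le0.11+o(1)+T2^{-D/2}\le1/9.$$

**Establishing (F3).** Let the real secret be uniform and the real rate $\eta$ be uniform in $J$. All $K$ positions are now generated in the same way. So $j^*$ is independent of the secrets, the rates and the candidates, and hence of $(v_1,\dots,v_K)$.

Given all of these and $j^*$, the output label is wrong with probability $\eta_{j^*}+v_{j^*}$. Therefore $\Phi(\eta)-\eta=\mathbf E[v_{j^*}\mid\eta]$. By (5) and Cauchy–Schwarz,
$$\mathbf E|\Phi(\eta)-\eta|\le\mathbf E\Big[\frac1K\sum_j|v_j|\Big]\le\sqrt{2d/K}+O(d^{-15})\le d^{-6}.\qquad\square$$

### 5.4 Proofs of the lower bounds

*Proof of Theorem 1.1.* Combine Lemmas 5.4 and 5.2, noting that $n=O(d^{16})$. □

*Proof of Corollary 1.2.* Pad a $(\nu,4^\nu)$-coin sum with coins of weight zero. For the first statement, pad to $n=\lceil(2\nu)^{1/\gamma}\rceil$ coins. The supposed learner then runs in time $\mathrm{poly}(\nu)$, contradicting Theorem 1.1.

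For the second statement, take $C>\max(16,16/\beta)$ and pad to $n=2^{\lceil(2\nu)^{1/C}\rceil}$ coins. The supposed learner runs in time $2^{O(\nu^{1/C})}$. Theorem 1.1 then solves LPN in time $2^{O(d^{16/C})}$, contrary to the assumption. □

*Proof of Theorem 1.3.* Run the supposed algorithm with $\epsilon=d^{-7}$ and draw once from its sampler. Enforce (F1) as in step 3 above. Except with probability $2\epsilon+(N+1)^22^{-D}$, the result can be coupled to equal an LPN sample that, given the secret, is independent of the input. This gives (F2) and (F3) for large $d$, and Lemma 5.2 solves LPN in polynomial time. □

## References

[AGSV20] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

[BCH+96] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42(6), 1996.

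[BKW03] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[Cal97] N. Calkin. Dependent sets of constant weight binary vectors. *Combinatorics, Probability and Computing*, 6(3), 1997.

[DDO+13] C. Daskalakis, I. Diakonikolas, R. O'Donnell, R. Servedio, and L.-Y. Tan. Learning sums of independent integer random variables. In *FOCS*, 2013.

[DDS12] C. Daskalakis, I. Diakonikolas, and R. Servedio. Learning Poisson binomial distributions. In *STOC*, 2012.

[DKS16] I. Diakonikolas, D. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016. arXiv:1505.00662.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DLS18] A. De, P. Long, and R. Servedio. Learning sums of independent random variables with sparse collective support. In *FOCS*, 2018.

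[FGKP09] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

[HIN+23] M. Hinsche, M. Ioannou, A. Nietner, J. Haferkamp, Y. Quek, D. Hangleiter, J.-P. Seifert, J. Eisert, and R. Sweke. One T gate makes distribution learning hard. *Physical Review Letters*, 130, 2023.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

[LW94] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[Lyu05] V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. In *RANDOM*, 2005.

[RS97] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.
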